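# Length-Independent Removal of Postselection from Low-Sensitivity MPS Classifiers on Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state (MPS) classifier runs on a quantum device as a postselected circuit, whose success probability can be exponentially small in the input length $L$. We prove that postselection can be replaced by a number of memory qubits that does not depend on $L$, provided that the classifier has bounded bond dimension and bounded mean-square sensitivity. The inputs are discrete, orthogonally encoded, and drawn from a Markov source with transition probabilities bounded below. The new circuit may reset ancillas, and one run reproduces the postselected output probability to any fixed mean-square error. For softmax classifiers with bond dimension $\chi$ and logit sensitivity $S$, error $\epsilon$ costs $O(\chi^2+\chi\log(2+S/\epsilon^2))$ qubits. For small fixed $\epsilon$ and $S\gtrsim\log^2\chi$, the term $\chi\log S$ is necessary. Classical memory admits no length-independent bound. The general result rests on a structure theorem: under a product source, a low-sensitivity ratio of two MPS is close to a single MPS of constant bond dimension.

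*Introduction.—* An appealing way to obtain a good quantum classifier is to train an MPS classically [1] and transfer it to a sequential circuit, or qMPS [2]. The exact transfer needs postselection, and replacing postselection by a partial trace without retraining usually degrades performance [3]. Murota [4] exhibited a success probability of $2^{-(L-1)}$ and proposed to switch postselection off adiabatically while retraining. In his experiments a fixed small bond dimension sufficed even at $L=1024$. Jäger *et al.* [5] identify postselection as the main difference between classical and quantum tensor-network models, and ask how giving it up limits learning. It is therefore important to know when a small postselection-free circuit exists.

The standard tools give costs that grow with $L$. The information crossing one cut can be compressed using VC dimension [6] or Schmidt truncation [7], but doing this at every cut accumulates $L$ errors. Area laws give constant bond dimension if only local properties must be preserved [8], whereas a label is a global property. For classical memory the growth is unavoidable: even the majority of random bits needs $\Omega(\log L)$ bits [9]. Quantum memory can do better by accumulating small rotations [10], and memory advantages are known for particular classification tasks [11,12]. Those results do not convert a given MPS.

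In this work we show that, on Markov data, the cost can be bounded in terms of the *sensitivity* of the classifier in place of its length. We assume nothing about the success probability, and we require neither translation invariance nor a spectral gap of the classifier.

*Preliminaries.—* The input $x=(x_1,\dots,x_L)$ has symbols in a finite alphabet, encoded in orthogonal states. A *$\lambda$-source* is a Markov chain, possibly site dependent, whose initial and transition probabilities are all at least $\lambda>0$. It is a *product* $\lambda$-source if the symbols are independent. Expectations and the norm $\|f\|=(\mathbb E f^2)^{1/2}$ refer to the source. The bond dimension of a real function is its largest matrix rank across a cut of the chain.

**Definition 1 (qMPS with and without postselection).** A qMPS starts from a fixed memory state, applies a completely positive map $\Phi_{t,x_t}$ at each site $t$, and finally measures the resulting operator $\tau(x)$.

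A *postselected qMPS* of bond dimension $\chi$ has a $\chi$-dimensional memory and arbitrary such maps, with $\operatorname{Tr}\tau(x)>0$ for all $x$. Its probability for the label 1, with measurement operator $\Pi_1$, is
$$p(x)=\operatorname{Tr}[\Pi_1\tau(x)]/\operatorname{Tr}\tau(x).$$

A *postselection-free qMPS with $m$ qubits* has trace-preserving maps on an $m$-qubit memory. Everything carried between sites, including classical data, counts toward $m$.

The postselected class contains embedded MPS classifiers and the weighted qMPS of Ref. [4] at every weight. A postselection-free step is an exact input-controlled unitary on the memory and $2m$ resettable ancillas. The steps may depend on the classifier and on the source.

**Definition 2 (Sensitivity).** The sensitivity, or total influence, of $f$ is
$$S(f)=\sum_{t=1}^L\mathbb E\operatorname{Var}\bigl(f\mid (x_s)_{s\ne t}\bigr).$$

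For uniform bits and the feature map $(x,1-x)$, this is a quarter of the mean squared input gradient. The label of the first-qubit trigger dataset [4] has $S=1/4$. Boolean functions of uniform bits with bounded sensitivity essentially depend on few sites [13]. Real-valued ones need not, as $\sum_t x_t/\sqrt L$ shows.

*Removing Postselection at a Length-Independent Cost.—* All proofs are in the Supplemental Material.

**Theorem 1 (Length-Independent Removal of Postselection).** *For all $\chi,S,\epsilon,\lambda>0$ there is a number $m=m(\chi,S,\epsilon,\lambda)$ with the following property. Take any $L$, any $\lambda$-source, and any postselected qMPS of bond dimension $\chi$ with $S(p)\le S$. Then a postselection-free qMPS with $m$ qubits outputs, in one run, a number $\hat p\in[0,1]$ with $\mathbb E(\hat p-p(x))^2\le\epsilon^2$.*

Returning the label 1 with probability $\hat p$ matches the accuracy of a successful postselected run to within $\epsilon$. Thresholding $\hat p$ disagrees with the original argmax decision with probability at most $\Pr(|p-\frac12|\le\gamma)+\epsilon^2/\gamma^2$, for every $\gamma>0$.

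Our bound on $m$ in Theorem 1 grows very rapidly with $S/\epsilon^2$. It is much better for softmax classifiers, whose output probability is $1/(1+e^{-f})$ for an MPS logit $f$.

**Theorem 2 (Logarithmic Cost for MPS Logits).** *Let $f$ be a real MPS of bond dimension $\chi$ with $S(f)\le S$ under a $\lambda$-source. A postselection-free qMPS with*
$$m=O_\lambda\bigl(\chi^2+\chi\log(2+S/\epsilon^2)\bigr)$$
*qubits outputs, in one run, a number $\hat f$ with $\mathbb E(\hat f-f(x))^2\le\epsilon^2$.*

A postselected probability is a ratio of two MPS, and its denominator can fluctuate exponentially from one input to another. The next theorem removes the division.

**Theorem 3 (Low-Sensitivity Ratios Are Close to MPS).** *For all $r,\epsilon,\lambda>0$ there are $R$ and $n$, independent of $L$, such that the following holds under every product $\lambda$-source. If $f=N/D$, where $N$ and $D>0$ have bond dimension at most $r$, then some $g$ of bond dimension at most $R$ and degree at most $n$ satisfies $\|f-g\|^2\le\epsilon S(f)$.*

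Here degree at most $n$ means that $g$ is a sum of functions of at most $n$ sites each. The dependence on sensitivity in Theorem 2 cannot be avoided.

**Theorem 4 (Optimality in the Sensitivity).** *There are constants $c,C>0$ with the following property. For every $\chi\ge4$ and $S\ge C\log^2\chi$, there is an MPS $f$ on some number of uniform bits, with bond dimension at most $\chi$ and $S(f)\le S$, such that every postselection-free qMPS satisfying*
$$\mathbb E\,\bigl|P(1|x)-1/(1+e^{-f(x)})\bigr|\le 1/144$$
*has at least $c\chi\log S$ qubits.*

Thus, at small fixed error and for large $S\ge2^\chi$, the worst-case cost for softmax classifiers on uniform bits is $\Theta(\chi\log S)$.

Coherence is essential in Theorems 1 and 2. For uniform $x_t=\pm1$, take $f=\Lambda\sum_tx_t/\sqrt L$, which has $\chi=2$ and $S(f)=\Lambda^2$. Its softmax $e^{f/2}/(e^{f/2}+e^{-f/2})$ is also the output of a postselected qMPS with $\chi=2$, and has sensitivity at most $\Lambda^2/16$. For a large constant $\Lambda$ and small $\epsilon$, reproducing it computes majority with a probability close to one. A classical memory needs $\Omega(\log L)$ bits for this [9].

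*Framework.—* The circuit of Theorem 2 is obtained by linear algebra, without variational training. In canonical form the bond vector obeys
$$z_t=B_tz_{t-1}+\tilde A_t(x_t)z_{t-1},$$
where $B_t$ is a fixed contraction and $\tilde A_t$ has mean zero. We damp the second term slightly. Low sensitivity makes this harmless, and the damping stabilizes the recursion when an approximate $z_{t-1}$ is fed into that term.

We then choose a gauge in which every $B_t$ is triangular, so that each coordinate has its own decay time. A quantum cell collects that coordinate's increments as rotations, without rounding them. The cell is measured only when the coordinate has decayed by a fixed fraction. Measurement errors therefore enter no faster than they are forgotten.

Theorem 3 has a different obstacle. Correlations of $f$ might be spread thinly over many length scales, each demanding its own bond dimension. We use VC theory to exclude this for ratios of MPS: around a typical cut, a bounded number of scales carries almost all the weight. Each remaining correlation splits into a few products of lower degree, which permits an induction.

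*Conclusion.—* For classifiers of bounded bond dimension and sensitivity on $\lambda$-sources, postselection can be exchanged for a length-independent amount of quantum memory. This guarantees that the kind of circuit sought by adiabatic encoding exists, once a larger bond and resettable ancillas are allowed. We have not shown that gradient training finds it, or that the original $\chi$ suffices. Other open problems are a practical bound in Theorem 1, and extensions to nonorthogonal feature maps and hidden Markov data.

---

# Supplemental Material

## Conventions and Reduction to Independent Inputs

Under a product source, every function has an orthogonal Efron–Stein decomposition $f=\sum_Af_A$. Here $f_A$ depends only on the sites in $A$ and has mean zero in each of them. Let $\mathbb E_t$ average over $x_t$, and put
$$f^{=n}=\sum_{|A|=n}f_A,\qquad D_tf=f-\mathbb E_tf=\sum_{A\ni t}f_A,\qquad T_\rho f=\sum_A\rho^{|A|}f_A .$$
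We define $f^{\le n}$ likewise. With $I_t=\|D_tf\|^2$, we have $S(f)=\sum_tI_t=\sum_A|A|\,\|f_A\|^2$.

We use hypercontractivity for product $\lambda$-sources [14]. For $\nu\ge2$,
$$\|T_\rho h\|_\nu\le\|h\|\quad\text{if }0\le\rho\le(\nu-1)^{-1/2}\lambda^{1/2-1/\nu},\tag{S1}$$
$$\|h\|_\nu\le(\nu/\lambda)^{n/2}\|h\|\quad\text{if }h\text{ has degree at most }n.\tag{S2}$$

**Lemma 1.** It suffices to prove Theorems 1 and 2 for product sources.

*Proof.* Let $q\le1/\lambda$ be the alphabet size, and regard the initial law as a transition from a dummy symbol $x_0$. Write $x_t=u_t(x_{t-1})$, where all the values $u_t(a)$ are independent and have the transition law from $a$. The maps $u_t$ form a product $\lambda^q$-source. A circuit storing $x_{t-1}$ generates $u_t$ by setting $u_t(x_{t-1})=x_t$ and sampling the other values.

Substituting $x=x(u)$ multiplies the bond dimension of an MPS, or of a postselected qMPS, by at most $q$. It remains to bound the sensitivity of $f(x(u))$.

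Resample $u_t$, obtaining $x'$, and interpolate through the strings $(x'_{\le s},x_{>s})$. Step $s\ge t$ changes only site $s$, and only if $x_s\ne x_s'$. Given $x'_{\le s}$, this event has probability at most $(1-\lambda)^{s-t}$, because at each step the two paths merge with probability at least $\lambda$. On this event, the law of the interpolating string is therefore at most $\lambda^{-1}(1-\lambda)^{s-t}$ times the source law.

Given all other sites, each symbol has probability at least $\lambda^2$. Hence the squared oscillation of $f$ at a site is at most $2\lambda^{-2}$ times its conditional variance. If $S_s$ is the $s$th term of $S(f)$, we obtain
$$\|f(x)-f(x')\|\le\sum_{s\ge t}\bigl(2\lambda^{-3}(1-\lambda)^{s-t}S_s\bigr)^{1/2}.$$
The new sensitivity is half the sum over $t$ of the squared left side. By Young's convolution inequality it is at most $4\lambda^{-5}S(f)$. ∎

From now on, all sources are product sources.

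## Proof of Theorem 1: Length-Independent Removal of Postselection

We deduce this from Theorems 2 and 3, assuming $\epsilon\le1$. Hermitian $\chi\times\chi$ matrices form a real space of dimension $\chi^2$. Thus $p$ is a ratio of two real MPS of bond dimension at most $\chi^2$.

Theorem 3 gives $g$ with $\|p-g\|\le\epsilon/2$, whose bond dimension $R$ and degree $n$ are independent of $L$. Moreover $S(g)\le n\|g\|^2\le4n$. Estimate $g$ to error $\epsilon/2$ by Theorem 2, and clip the result to $[0,1]$. ∎

## Proof of Theorem 2: Logarithmic Cost for MPS Logits

The memory consists of a classical controller and several quantum cells. The cells are only rotated and measured under classical control, so the circuit is described by an ordinary stochastic process.

A *driving term* at site $t$ is a mean-zero function $\zeta_t(\cdot)$ of the symbol, determined by $t$ and the controller's state after site $t-1$. We write $\zeta_t=\zeta_t(x_t)$ and $\bar\zeta_t=\max_a|\zeta_t(a)|$. Real numbers determined by the controller and the site are built into the gates. Only numbers carried between sites need rounding. In this section $C$ denotes absolute constants.

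**Accumulating a sum.** The following register enlarges its range at random, in the spirit of approximate counting [15].

**Lemma 2.** Let $K\ge4$, and let $M\ge\log_2K+3$ be an integer. Suppose that the driving terms on a window $(a,b]$ always satisfy $\sum_t\bar\zeta_t^2\le K^2$. Let $c$ be determined by the controller after site $a$, with $|c|\le Z$. Put $V=1+\mathbb Ec^2+\mathbb E\sum_t\bar\zeta_t^2$.

Then $O(\log M+\log\log(Z+K))$ qubits suffice to produce, after site $b$, a classical number
$$Y=c+\sum_t\zeta_t+e'+e''.$$
The error $e'$ has mean zero given the history through site $a$, and
$$\mathbb Ee'^2\le CV/M^2,\qquad \mathbb Ee''^2\le C2^{-M}V,\qquad |Y|\le(1+2M^{-2})|c|+CMK .$$

*Proof.* A cell is the symmetric subspace of $M^5$ qubits, which has dimension $M^5+1$. At scale $R$, it stores a real number $s$ as identical qubits whose $\pm1$ measurement outcomes have mean $\sin(s/2MR)$. Adding to $s$ is a collective rotation.

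Write $\arcsin u=\sum_ka_ku^k$, where $a_k\ge0$ and $\sum_ka_k=\pi/2$. Let $U_k$ be the average product of $k$ distinct outcomes. It is determined by the number of $+1$ outcomes, is unbiased for the $k$th power of their mean, and has variance at most $k/M^5$ [16]. We read the cell as $2MR\sum_{k\le M}a_kU_k$. This reading has magnitude at most $\pi MR$ and standard deviation at most $\pi R/M$. If $|s|\le MR$, its bias is at most $\pi MR\,2^{-M}$.

Start with $R=1$, an empty cell, and a classical total $c$. At site $t$, do the following.

1. If $R<K$, then with probability $\min(1,\bar\zeta_t^2/R^2)$ read the cell into the total, empty it, and replace $R$ by the least power of two that is at least $\max(2R,\bar\zeta_t)$.
2. Add $\zeta_t$ to the cell.

After site $b$, read the cell into the total once more. Whenever the total is stored, round it without bias to a floating-point grid, with error at most $(1+|\text{value}|)/M^3$.

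We always have $R<2K$, so there are at most $M$ readings and at most $M$ roundings. In step 2 we have $\bar\zeta_t\le R$. The expected increase of $R^2$ in step 1 is at most $4\bar\zeta_t^2$, so the final scale satisfies $\mathbb ER_{\rm end}^2\le4V$. The scales used sum to at most $2R_{\rm end}$.

Consider the stage spent at one scale $R<K$. By Hoeffding's lemma, an increment multiplies the conditional mean of $e^{\pm s/R}$ by at most $e^{y/2}$, where $y=\bar\zeta_t^2/R^2$. Every increment after the first is preceded by survival with probability $1-y$, and $(1-y)e^{y/2}\le1$. Thus $e^{\pm s/R}$, set to zero once the stage has ended, is a supermartingale after its first step. The maximal inequality shows that the content at the end of the stage obeys
$$\Pr(|s|\ge zR\mid\text{start of stage})\le2e^{1/2-z}.$$
For $R\ge K$ the same bound follows from $\sum_t\bar\zeta_t^2\le R^2$. Consequently the bias of the reading has conditional mean square at most $CM^2e^{-M}R^2$.

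Let $e''$ be the sum of these biases. By Cauchy–Schwarz, $\mathbb Ee''^2\le CM^3e^{-M}V\le C2^{-M}V$.

Let $e'$ be the sum of the centered reading errors and the rounding errors. These are martingale differences. The reading errors contribute variance at most $CV/M^2$. At all times,
$$1+|\text{total}|\le(1+2M^{-2})(1+|c|+2\pi MR_{\rm end}).$$
This bounds the rounding variance by $CV/M^2$. It also gives the bounds on $|Y|$ and on the memory. ∎

**Tracking a linear recursion.** Let $B_t$ be lower-triangular $r\times r$ real contractions with nonnegative diagonals. Such realizations are familiar from linear systems theory [17]. Put $Q_t=\mathbb 1-B_tB_t^T$ and $B_{s,t}=B_t\cdots B_{s+1}$. For vector driving terms $\xi_t$, define
$$v_0=0,\qquad v_t=B_tv_{t-1}+\xi_t .$$

**Lemma 3.** Let $0<\delta\le1$ and $K\ge4$. Suppose that always $\max_a\langle w,\xi_t(a)\rangle^2\le K^2w^TQ_tw$ for all $t$ and $w$. With
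$$O\bigl(r\,[\,r+\log(1/\delta\lambda)+\log\log K\,]\bigr)$$
qubits, the controller can maintain classical vectors $y_t$ with the following guarantee. If $\mathbb E\xi_s\xi_s^T\preceq Q_s$ for all $s\le t$, then $\mathbb E|y_t-v_t|^2\le\delta^2$. The driving terms may depend on the current $y$.

*Proof.* Set $\sqrt\kappa=\delta4^{-r}/(20\sqrt r)$ and
$$\beta_i(s,t)=(B_{s,t})_{ii},\qquad \omega_i(s,t)=\sqrt{1-\beta_i(s,t)^2}.$$
By triangularity, $\beta_i$ is multiplicative over adjacent intervals. Every $2\times2$ principal submatrix $X$ of $B_{s,t}$ is a contraction, and $\det(\mathbb 1-X^TX)\ge0$ gives
$$|(B_{s,t})_{ij}|\le\omega_i(s,t)\,\omega_j(s,t)\qquad(j<i).\tag{S3}$$

The *checkpoints* of coordinate $i$ start at $0$. After a checkpoint $a$, the next is the first $b$ with $\beta_i(a,b)<1-\kappa$, if one exists. These times do not depend on the input. Start from $y_0=0$ and keep $y_{t,i}$ constant between checkpoints. To obtain $y_{b,i}$, apply Lemma 2 on $(a,b]$ with
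$$c=(B_{a,b}y_a)_i,\qquad \zeta_t=(B_{t,b}\xi_t)_i .$$
Its hypothesis holds because $\sum_{a<t\le b}B_{t,b}Q_tB_{t,b}^T\preceq\mathbb 1$ by telescoping.

We prove the guarantee by induction on $t$. All times below are at most $t$. The induction hypothesis gives $\mathbb Ec^2\le2(r+1)$, and $\mathbb E\sum\bar\zeta_s^2\le\lambda^{-1}\sum\mathbb E\zeta_s^2\le1/\lambda$. Thus $V\le Cr/\lambda$ in every completed window.

Put $d=y-v$, and let $\lfloor s\rfloor$ be the last checkpoint of coordinate $i$ up to time $s$. Then
$$d_{b,i}=\sum_{j\le i}(B_{a,b})_{ij}d_{a,j}+e'_b+e''_b,\qquad d_{s,i}=d_{\lfloor s\rfloor,i}+h_s,\tag{S4}$$
where $h_s=v_{\lfloor s\rfloor,i}-v_{s,i}$ is the error from holding the value. Split $d=d'+d''$, where $d''$ solves (S4) driven by $e''$ alone. The diagonal coefficient is below $1-\kappa$, so induction on $i$ gives
$$\|d''_{s,i}\|\le(2/\kappa)^r\max\|e''\|.\tag{S5}$$

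To bound $d'$ we need a norm that detects correlations in time. For a scalar process $X$, define
$$N_i(X)=\sup\Bigl\|\sum_nc_n\,\omega_i(s_n,s_{n+1})X_{s_n}\Bigr\|.$$
The supremum is over finite increasing sequences of times and deterministic coefficients with $\sum c_n^2\le1$. The weight of the last term is defined to be $1$. In particular, $\|X_s\|\le N_i(X)$.

Write $\omega_b=\omega_i(a,b)\ge\sqrt\kappa$ for the window ending at checkpoint $b$, and set $\omega_0=1$. We claim that
$$X_s=\sum_{b\le s}\beta_i(b,\lfloor s\rfloor)\,\omega_bZ_b\quad\Longrightarrow\quad N_i(X)\le3\sup_{|c|\le1}\Bigl\|\sum_bc_bZ_b\Bigr\|.\tag{S6}$$
Indeed, $1-\beta^2\le2(1-\beta)$ and $\beta_i(b,\lfloor s\rfloor)\le2\beta_i(b,s)$. Telescoping gives
$$\sum_{b\le s}\omega_b^2\,\beta_i(b,\lfloor s\rfloor)\le2,\qquad \sum_{n:\,s_n\ge b}\omega_i(s_n,s_{n+1})^2\,\beta_i(b,\lfloor s_n\rfloor)\le4 .$$
By the Schur test, the matrix with entries $\omega_i(s_n,s_{n+1})\beta_i(b,\lfloor s_n\rfloor)\omega_b$ for $b\le s_n$ has norm at most $\sqrt8$. This proves (S6).

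Next we show that $N_i(h)\le5\sqrt\kappa$. The $\xi_s$ are mutually orthogonal. Hence the variance of any deterministic linear combination of the $v_s$ can only increase if we use independent Gaussian $\xi_s$ of covariance $Q_s$ and a standard Gaussian $v_0$.

In that process, $v_{s,i}$ is a scalar Gauss–Markov chain with unit variance and covariance $\beta_i$. Therefore
$$h_s=(1-\beta_i(\lfloor s\rfloor,s))\,v_{\lfloor s\rfloor,i}-g_s,$$
where $g_s$ has variance at most $2\kappa$, and the $g_s$ belonging to different values of $\lfloor s\rfloor$ are independent. The process $v_{\lfloor s\rfloor,i}$ has the form (S6) with orthonormal $Z_b$, so the first term has $N_i$-norm at most $3\kappa$. Among the $s_n$ with a common $\lfloor s_n\rfloor$, the squared weights sum to at most $1-2\ln(1-\kappa)\le3$. So $N_i(g)\le\sqrt{6\kappa}$, which proves the bound on $N_i(h)$.

Solving (S4) puts $d'_{\lfloor s\rfloor,i}$ in the form (S6), with $Z_0=0$ and
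$$Z_b=\omega_b^{-1}\Bigl(\sum_{j<i}(B_{a,b})_{ij}d'_{a,j}+e'_b\Bigr).$$
The errors $e'_b$ of different windows are orthogonal. Using (S3), we obtain
$$N_i(d'_{\cdot,i})\le3\sum_{j<i}N_j(d'_{\cdot,j})+3\max\|e'\|/\sqrt\kappa+5\sqrt\kappa .$$
Take $M=\lceil C\sqrt{r/\lambda}/\kappa+\log_2K+3\rceil$ with $C$ large. Then the middle term is at most $5\sqrt\kappa$, so $\|d'_{t,i}\|\le10\cdot4^r\sqrt\kappa=\delta/(2\sqrt r)$. The right side of (S5) is also at most $\delta/(2\sqrt r)$. This closes the induction.

Finally, the last bound of Lemma 2 gives, on every run,
$$|y_{b,i}|\le(1-\kappa/2)|y_{a,i}|+2\sum_{j<i}|y_{a,j}|+CMK.$$
Hence $|y_{s,i}|\le(C/\kappa)^rMK$ at all times, and each coordinate needs $O(\log M)$ qubits. ∎

**Closing the feedback loop.** Let $\sigma^2=\operatorname{Var}f\le S$. If $\sigma\le\epsilon$, output $\mathbb Ef$. Otherwise put $g=(f-\mathbb Ef)/\sigma$, $\eta=\epsilon/\sigma$ and $r=\chi+1$.

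Fixing the sites after $t$ in all possible ways turns $g$ into functions of $x_{\le t}$. Let $z_t\in\mathbb R^r$ list an orthonormal basis of their span, padded with zeros. Then
$$z_t=A_t(x_t)z_{t-1},\qquad \mathbb EA_tA_t^T\preceq\mathbb 1,\qquad g=\langle u,z_L\rangle,$$
where $z_0$ and $u$ are fixed unit vectors. Put $B_t=\mathbb EA_t$ and $\tilde A_t=A_t-B_t$, so that $\mathbb E\tilde A_t\tilde A_t^T\preceq Q_t$. Successive orthogonal changes of basis, given by QL decompositions, make each $B_t$ lower triangular with nonnegative diagonal.

Let $1-\rho=\epsilon^2/(4S)$ and $\bar z_t=T_\rho z_t$. Then $\bar z_t=(B_t+\rho\tilde A_t)\bar z_{t-1}$. Since $(1-\rho^k)^2\le k(1-\rho)$,
$$\|g-\langle u,\bar z_L\rangle\|\le\eta/2 .\tag{S7}$$
For a random vector write $\|X\|_*=\sup_{|w|=1}\|\langle w,X\rangle\|$. We have $\|\bar z_t\|_*\le1$. With $\nu=2+(1-\rho)/\ln(e/\lambda)$, (S1) also gives $\bigl\||\bar z_t|\bigr\|_\nu\le\sqrt r$.

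Set $\delta=(1-\rho)\eta/8$, and let $K_0\ge4$ be the least number with $\sqrt r\,(4r/K_0^2)^{1/2-1/\nu}\le2\delta$. Define $\hat z_t=B_{0,t}z_0+2y_t$ if this vector has length at most $K_0$, and $\hat z_t=0$ otherwise. Run Lemma 3 with
$$\xi_t=\tfrac\rho2\,\tilde A_t(x_t)\,\hat z_{t-1},\qquad K=K_0/\sqrt\lambda .$$
Its pointwise hypothesis holds because $|\hat z_{t-1}|\le K_0$ and every symbol has probability at least $\lambda$.

Put $E_t=B_{0,t}z_0+2v_t-\bar z_t$. We prove by induction that
$$\|E_t\|_*\le\rho\eta/2,\qquad\|\hat z_t-\bar z_t\|_*\le\eta/2 .\tag{S8}$$
Both errors vanish at $t=0$. If (S8) holds before time $t$, then $\|\hat z_s\|_*\le2$ for $s<t$. So the covariance hypothesis of Lemma 3 holds through time $t$. The two terms in
$$E_t=B_tE_{t-1}+\rho\tilde A_t(\hat z_{t-1}-\bar z_{t-1})$$
are orthogonal, and $x_t$ is independent of the past. Hence
$$\mathbb EE_tE_t^T\preceq(\rho\eta/2)^2(B_tB_t^T+Q_t)=(\rho\eta/2)^2\,\mathbb 1 .$$

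Before the cutoff at $K_0$, the estimate therefore has error at most $\rho\eta/2+2\delta$ in $\|\cdot\|_*$. The cutoff occurs with probability at most $4r/K_0^2$, and on that event the error is $-\bar z_t$. By Hölder's inequality this adds at most $2\delta$. Since $\rho\eta/2+4\delta=\eta/2$, (S8) follows.

By (S7) and (S8), $\hat f=\mathbb Ef+\sigma\langle u,\hat z_L\rangle$ has root-mean-square error at most $\sigma\eta=\epsilon$. Finally,
$$1/\delta\le32(S/\epsilon^2)^{3/2},\qquad \log K_0=O_\lambda\bigl((S/\epsilon^2)\log(r/\delta)\bigr).$$
Lemma 3 now gives the stated memory. ∎

## Proof of Theorem 3: Low-Sensitivity Ratios Are Close to MPS

Let $\mathcal R$ be the class of ratios in the theorem, on any number of sites. It is closed under scaling and under fixing sites. We fix a degree $n$. In this section $C$ and $\eta$ depend only on $r,\lambda,n$.

**The derivatives at a cut.** Cut the chain into a prefix $u$ and a suffix $v$. Both $N$ and $D$ are linear in $2r$ features of $u$. If $t$ lies in the suffix, $D_tf(u,v)$ is a linear combination of at most $1/\lambda$ values $f(u,v')$. Clearing denominators gives
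$$D_tf(u,v)=\langle a,\phi(u)\rangle/\langle b,\phi(u)\rangle ,$$
with a positive denominator. Here $\phi(u)\in\mathbb R^d$ lists the monomials of degree at most $1/\lambda$ in the features, and only $a$ and $b$ depend on $(t,v)$.

Let $\mathcal F$ be the class of all ratios of this form with positive denominator, clipped to $[-1,1]$. It has two properties.

- **(F1)** For $0<\delta\le1$, $\mathcal F$ can be partitioned into at most $(2/\delta)^C$ parts of $L^2$-diameter at most $\delta$. Indeed, the inequality $\langle a,\phi\rangle-\theta\langle b,\phi\rangle>0$ is linear in $(a,b)$, so $\mathcal F$ has pseudo-dimension at most $2d$. A bounded class of pseudo-dimension $2d$ has covering numbers $(2/\delta)^{O(d)}$ under every probability measure [18].
- **(F2)** Any $K$ members of $\mathcal F$, rounded down to multiples of $1/K$, jointly take at most $(2K)^C$ values. Indeed, these values are determined by $O(K^2)$ halfspace conditions on $\phi(u)\in\mathbb R^d$.

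For $T\ge1$ and $I_t>0$, let $F_t$ be $D_tf/(T\sqrt{I_t})$ clipped to $[-1,1]$. Write
$$D_tf=T\sqrt{I_t}\,F_t+G_t .$$
Then $F_t(\cdot,v)\in\mathcal F$ at every cut before $t$. The remainder vanishes unless $|D_tf|>T\sqrt{I_t}$, so $\|G_t\|_{3/2}^2\le T^{-2/3}I_t$. The dual of (S2) with $\nu=3$ gives
$$\|G_t^{\le n}\|^2\le CT^{-2/3}I_t .\tag{S9}$$

The point of the next lemma is that the power of $1/\theta$ is strictly less than 2. This will make a sum over length scales converge.

**Lemma 4.** Let $F^1,\dots,F^K\in\mathcal F$, and let $\alpha_1,\dots,\alpha_K$ be orthonormal functions of $u$ of degree at most $n$. Suppose that $\langle F^k,\alpha_k\rangle\ge\theta>0$ for all $k$, and $|\langle F^{k'},\alpha_k\rangle|\le\theta/2$ whenever $k'>k$. Then $K\le C\theta^{-2+\eta}$ for some $\eta\in(0,1)$.

*Proof.* Since $\theta\le1$, we may assume that $K$ is large. Apply (F1) with at most $K/2$ parts, so that $\delta\le CK^{-1/C}$. There are at least $K/4$ disjoint pairs $k<k'$ whose members lie in a common part. For each pair, let $W_k$ be the difference of $F^k$ and $F^{k'}$ after rounding as in (F2). Then
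$$\|W_k\|\le\delta+1/K,\qquad\langle W_k,\alpha_k\rangle\ge\theta/2-1/K .$$

The vector $W(u)$ takes at most $(2K)^C$ values. For each nonzero value $w$, the function $\sum_kw_k\alpha_k/|w|$ has norm 1 and degree at most $n$. Let $H(u)$ be the largest absolute value of these functions at $u$. Using (S2) with $\nu=2+\log K$ gives $\|H\|\le C(\log K)^{n/2}$. Hence
$$K\theta/8-1\le\mathbb E\sum_kW_k\alpha_k\le\mathbb E\bigl(|W|H\bigr)\le C\sqrt K(\delta+1/K)(\log K)^{n/2}.$$
Thus $\theta\le CK^{-1/2-\eta'}$ for some $\eta'>0$, which is the claim. ∎

**Only a few scales matter.** Normalize $S(f)=1$ and discard sites with $I_t=0$. Divide $[0,1]$ into consecutive intervals of lengths $I_t$, and place site $t$ at the midpoint $\pi_t$ of its interval. Any interval $J$ containing at least two sites satisfies
$$I(J):=\sum_{\pi_t\in J}I_t\le2|J|.\tag{S10}$$

Bisect $[-a,2-a)$ repeatedly, with a shift $a\in[0,1)$ as in Ref. [19]. Call the resulting half-open intervals *nodes*, and write $\mu_J$ for the midpoint of $J$. For a set $A$ of $n\ge2$ sites, let $J(A)$ be the smallest node containing it. Then $A$ meets both halves of $J(A)$.

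Fix $0<\beta<1/2$. Call $A$ *good* if all its sites are at distance at least $\beta|J(A)|$ from $\mu_{J(A)}$. Under a uniform shift, the probability that $A$ is not good is at most
$$\sum_{\ell\ge\operatorname{diam}A}\min\bigl(4n\beta,\;2\operatorname{diam}(A)/\ell\bigr)\le C\sqrt\beta ,$$
where $\ell$ runs over node lengths. We can therefore fix a shift for which
$$\sum_{A\text{ not good}}\|f_A\|^2\le C\sqrt\beta .\tag{S11}$$
Let $w_J$ be the sum of $\|f_A\|^2$ over good $A$ with $J(A)=J$.

**Lemma 5.** For every $\epsilon>0$ there is $\gamma>0$, depending only on $r,\lambda,n,\beta,\epsilon$, such that $\sum_J\min(w_J,\gamma|J|)\le\epsilon$.

*Proof.* Consider only nodes with $w_J>0$. Let $J^-$ be the sites in the left half of $J$, and let $J^+$ be its sites at positions at least $\mu_J+\beta|J|$. Put $Z_J=[\mu_J,\mu_J+\beta|J|/2]\subset[0,1]$.

A point $\tau\in Z_J$ defines a cut, whose prefix consists of the sites strictly left of $\tau$. Let $P_J$ project functions of the prefix onto the components indexed by nonempty subsets of $J^-$ of size at most $n$. Define
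$$b_J(\tau)=\frac1{|J|}\sum_{t\in J^+}I_t\,\mathbb E_v\|P_JF_t(\cdot,v)\|^2 .$$

If $t$ is the last site of a good set $A$ with $J(A)=J$, then $t\in J^+$ and $f_A=T\sqrt{I_t}(F_t)_A+(G_t)_A$. The part of $A$ left of $\tau$ lies in $J^-$. Consequently $w_J\le2T^2|J|\,b_J(\tau)+g_J$, where $g_J$ does not depend on $\tau$ and $\sum_Jg_J\le CT^{-2/3}$ by (S9). Averaging over $Z_J$ gives
$$\sum_J\min(w_J,\gamma|J|)\le CT^{-2/3}+\frac{4T^2}{\beta}\int_0^1\sum_{J:\,\tau\in Z_J}\min(b_J(\tau),\gamma)\,d\tau .\tag{S12}$$

Fix $\tau$. The nodes in the inner sum form a chain, and each lies in the right half of every larger one. Their projections $P_J$ are therefore mutually orthogonal. For an integer $\Delta\ge1$, let $P_{\ll J}$ be the sum of $P_{J'}$ over nodes of the chain with $|J'|\le2^{-\Delta}|J|$. Call $F=F_t(\cdot,v)$, with $t\in J^+$, *clean for $J$* if
$$\|P_{\ll J}F\|\le\|P_JF\|/4 .$$

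At most $C\Delta\theta^{-2+\eta}$ nodes of the chain have a clean $F$ with $\theta<\|P_JF\|\le2\theta$. To see this, order these nodes by increasing length and keep every $\Delta$th one. Then apply Lemma 4 with $\alpha=P_JF/\|P_JF\|$.

Now fix $0<\theta_0<1$, and sum this count over dyadic values of $\theta$. At most $C\Delta\theta_0^{-2}$ nodes have a clean $F$ with $\|P_JF\|>\theta_0$. Each of them contributes at most $\gamma$ to the integrand in (S12). By (S10), the clean functions with $\|P_JF\|\le\theta_0$ contribute a total of at most
$$\sum_{\theta\le\theta_0}C\Delta\,\theta^2\,\theta^{-2+\eta}\le C\Delta\theta_0^\eta .$$
The functions that are not clean contribute at most $16U(\tau)$, where
$$U(\tau)=\sum_{J:\,\tau\in Z_J}\frac1{|J|}\sum_{t\in J^+}I_t\,\mathbb E_v\|P_{\ll J}F_t(\cdot,v)\|^2 .$$

To integrate $U$, expand each term into the weights $\|(F_t)_B\|^2$. Suppose that $B$ contributes at $(J,\tau)$, and let $s$ be its first site. Then $s$ lies in a node $J'$ containing $\tau$ with $|J'|\le2^{-\Delta}|J|$. Thus
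$$0<\tau-\pi_s\le2^{-\Delta}|J|,\qquad\beta|J|/2\le\pi_t-\pi_s\le|J| .$$
For fixed $(t,B)$, the second condition allows at most $\log_2(4/\beta)$ nodes $J$ containing $t$. For each of these, the first confines $\tau$ to a set of measure $2^{-\Delta}|J|$. Since $\sum_tI_t\|F_t\|^2\le1$, we get $\int_0^1U\le2^{-\Delta}\log_2(4/\beta)$.

The right side of (S12) is therefore at most
$$CT^{-2/3}+\frac{CT^2}{\beta}\Bigl(2^{-\Delta}\log_2(4/\beta)+\Delta\theta_0^\eta+\Delta\theta_0^{-2}\gamma\Bigr).$$
Choose $T$, $\Delta$, $\theta_0$ and $\gamma$, in this order, to make it at most $\epsilon$. ∎

**Induction on the degree.** Call $g$ *homogeneous* of degree $n$ if $g=g^{=n}$. Below, "bounded" means bounded in terms of $r,\lambda,n$ and the accuracy only.

**Lemma 6.** For all $n\ge1$ and $\epsilon>0$, every $f\in\mathcal R$ has a homogeneous $g$ of degree $n$ and bounded bond dimension with $\|f^{=n}-g\|^2\le\epsilon S(f)$.

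*Proof.* The function $f^{=1}$ has bond dimension at most 2. Let $n\ge2$, assume the lemma for smaller degrees, and normalize $S(f)=1$. Write $f^{=n}=\sum_JX_J$, where $X_J$ collects the components with $J(A)=J$.

*Selecting nodes.* Choose $\beta$ so that (S11) is at most $\epsilon$, and take $\gamma$ from Lemma 5. Call $J$ *heavy* if $w_J\ge\gamma|J|$. Discarding all other nodes costs squared error at most $2\epsilon$. The heavy nodes have total length at most $1/\gamma$.

The heavy nodes with more than $H$ heavy ancestors therefore cover measure at most $1/(\gamma H)$. Apply (S10) to the maximal ones among them. This shows that discarding all of them costs at most $2/(\gamma H)$, which is at most $\epsilon$ for $H=\lceil2/(\gamma\epsilon)\rceil$. The remaining nodes overlap at most $H+1$ times and satisfy $\sum_JI(J)\le2/\gamma$.

*Splitting a node.* Fix a remaining node $J$ and $1\le j<n$. Let $X$ be the part of $X_J$ with $j$ sites in the left half. Cut at $\mu_J$. Let $P$ project onto components indexed by $j$ sites of the left half. Let $P'_t$ project onto those indexed by $n-j$ sites of the right half with last site $t$. Then
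$$X=\sum_t(P\otimes P'_t)D_tf ,$$
and the terms are orthogonal.

Choose one member from each part in (F1), and let $\Pi$ project onto the span of their images under $P$. Then $\|(\mathbb 1-\Pi)PF\|\le\delta$ for every $F\in\mathcal F$. Together with (S9), this gives
$$\|((\mathbb 1-\Pi)\otimes\mathbb 1)X\|^2\le\bigl(2T^2\delta^2+CT^{-2/3}\bigr)I(J).$$
Given $\epsilon'>0$, choose a new $T$ and then $\delta$ so that this is at most $\epsilon'I(J)$. The rank of $\Pi$ is at most a bounded number $k$.

Write the Schmidt decomposition as $X=\sum_i\sigma_i\,\alpha_i\otimes\psi_i$, with decreasing $\sigma_i$. Retain only those $i\le k$ with $\sigma_i^2\ge\epsilon'I(J)/k$. The squared error is at most $2\epsilon'I(J)$.

*Approximating the factors.* Let $w$ assign all sites outside the left half of $J$, and let $f_w\in\mathcal R$ be the corresponding restriction. Since $\psi_i$ is homogeneous of degree $n-j$ on the right half, orthogonality gives
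$$\sigma_i\alpha_i=\mathbb E_w\bigl[\psi_i(w)f_w^{=j}\bigr].$$
Moreover $\mathbb E_wS(f_w)\le I(J)$, so $\Gamma:=\mathbb E_w|\psi_i(w)|\sqrt{S(f_w)}\le\sqrt{I(J)}$.

Thus $\sigma_i\alpha_i/\Gamma$ is an average of functions $\pm f_w^{=j}/\sqrt{S(f_w)}$, each of norm at most 1. By Maurey's sampling argument [20], some average of $M$ of them is within $M^{-1/2}$ of it. The induction hypothesis applies to each sampled function. Since $\Gamma/\sigma_i\le\sqrt{k/\epsilon'}$, we can approximate $\alpha_i$ to any prescribed accuracy by a homogeneous function of degree $j$ on the left half, of bounded bond dimension. The same argument applies to $\psi_i$ on the right half.

As $\sigma_i^2\le I(J)$, we obtain an approximation of $X$ with bounded bond dimension and squared error at most $3\epsilon'I(J)$. All its components again have $j$ sites in the left half of $J$ and $n-j$ in the right half.

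*Adding the pieces.* The errors for different pairs $(J,j)$ are orthogonal, so their total is at most $6n\epsilon'/\gamma$. Take $\epsilon'=\gamma\epsilon/(6n)$. The overall squared error is then at most $4\epsilon$.

At any cut, the terms supported entirely on one side contribute rank at most 2 in total. At most $H+1$ remaining nodes straddle the cut, and each contributes bounded rank. So the sum has bounded bond dimension. Rescaling $\epsilon$ proves the lemma. ∎

To finish the proof of Theorem 3, take $n=\lceil2/\epsilon\rceil$, so that $\|f-f^{\le n}\|^2\le\epsilon S(f)/2$. Apply Lemma 6 to the degrees $1,\dots,n$ with accuracy $\epsilon/(2n)$, and add the constant $\mathbb Ef$. ∎

## Proof of Theorem 4: Optimality in the Sensitivity

**The classifier.** Let $r=2^\ell$ be the largest power of two not exceeding $\chi-3$, so that $r\ge\chi/8$. A *segment* consists of $r$ integers $a_1,\dots,a_r$ of $n$ bits each, then an $\ell$-bit index $i$, then an $n$-bit threshold $y$. Let $w$ be $a_i-y+\frac12$, normalized so that $\mathbb Ew^2=1$. It has degree at most $\ell+1$ and bond dimension at most $r+1$, and $w^2\ge4^{-n-1}$ everywhere.

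A *block* consists of $k=2^{3n+5}$ segments followed by one sign bit $s$. Let $W$ be the product of its $k$ values of $w$. On $T$ consecutive blocks define
$$G=T^{-1/2}\sum_{j=1}^TW_js_j,\qquad f=\Lambda G .$$
Then $f$ has bond dimension at most $r+3\le\chi$, and $S(f)\le\Lambda^2(k(\ell+1)+1)$ for every $T$.

Let $\epsilon_0=1/144$, and let $o=\pm1$ be the output of a circuit as in the theorem. By the central limit theorem, we can choose an absolute constant $\Lambda$ such that $\Pr(o\ne\operatorname{sgn}G)\le2\epsilon_0$ for all large $T$.

For large $T$ there is also a martingale $Y=\sum_jc_jW_js_j$, with $c_j$ depending only on earlier blocks, such that $\|Y-\operatorname{sgn}G\|^2\le\epsilon_0$. Indeed, for Brownian motion $B$, the variable $\operatorname{sgn}B_1$ is an $L^2$ limit of finite sums $\sum_lh_l(B_{t_l})(B_{t_{l+1}}-B_{t_l})$ with bounded continuous $h_l$. Fix a sufficiently accurate sum and replace $B$ by the partial sums of $G$. The central limit theorem and bounded fourth moments give the claim. It follows that
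$$\mathbb E(o-Y)^2\le18\epsilon_0=\tfrac18,\qquad\sum_j\mathbb Ec_j^2=\mathbb EY^2\ge\tfrac12 .\tag{S13}$$

**Isolating a block.** Write the input bits as signs, and let $\rho_t$ be the memory state given $x_{\le t}$. Let $O_L$ be the operator giving the mean of $o$, and define
$$O_{t-1}=\mathbb E\,\Phi^*_{t,x_t}(O_t),\qquad O'_t=\mathbb E\,x_t\Phi^*_{t,x_t}(O_t).$$
Similarly, write $Y_t=\mathbb E[Y\mid x_{\le t}]=Y_{t-1}+x_tY'_t$. The Kadison–Schwarz inequality $\Phi^*(X^2)\succeq\Phi^*(X)^2$ gives
$$\mathbb E\operatorname{Tr}\rho_t(O_t-Y_t)^2\ge\mathbb E\operatorname{Tr}\rho_{t-1}(O_{t-1}-Y_{t-1})^2+\mathbb E\operatorname{Tr}\rho_{t-1}(O'_t-Y'_t)^2 .$$
Summing over $t$, the last terms total at most $\mathbb E(o-Y)^2$.

At the sign bit of block $j$ we have $Y'_t=c_jW_j$. By (S13), there are a block $j$ and an assignment of the earlier blocks, with $c_j\ne0$, for which
$$\mathbb E\operatorname{Tr}\rho_{t-1}(O'_t/c_j-W_j)^2\le\tfrac14 .$$
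A measured value of the wrong sign has squared error at least $W_j^2$. So measuring $O'_t/c_j$ predicts $\operatorname{sgn}W_j$ with error at most $1/4$ under the tilted law with density $W_j^2$.

**Isolating a segment.** Under the tilted law the $k$ segments are independent. Let $\Psi_h$ be the tilted average of $\operatorname{sgn}(w)$ times the channel of segment $h$. The composition of these maps takes a state to an operator of trace norm at least $1/2$. Hence some $\Psi_h$ has induced trace norm at least $2^{-1/k}\ge1-1/k$ on Hermitian operators.

This norm is attained on a pure state. Starting from that state and making the optimal final measurement predicts $\operatorname{sgn}w$ with tilted error at most $1/(2k)$. Under the uniform law, the error is at most $2\cdot4^n/k$.

Consider the memory just after $a_1,\dots,a_r$ have been read. For each pair $(i,y)$, the rest of this procedure is a measurement that tests whether $a_i\ge y$. Fix $i$, dilate these $2^n$ measurements to projective ones, and perform them in sequence. The quantum union bound [21] states that such a sequence fails with probability at most four times the sum of the individual failure probabilities. We therefore recover $a_i$ with average error at most
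$$4\cdot2^n\cdot2\cdot4^n/k=1/4 .$$
As in the random access code bound [22], independence of the $a_i$, Holevo's bound and Fano's inequality give
$$m\ge\sum_{i=1}^rI(a_i;\text{memory})\ge r(3n/4-1).$$

Finally, take the largest $n$ with $\Lambda^2(2^{3n+5}(\ell+1)+1)\le S$. If $S\ge C\log^2\chi$ with $C$ large, then $n\ge4$ and $n=\Omega(\log S)$. Hence $m\ge c\chi\log S$. ∎
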